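\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\arabic*),itemsep=0ex,leftmargin=4ex}
\def\Reals{\mathbb{R}}
\def\sph{\mathbb{S}^{d-1}}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\large\textbf{Exact radius of convergence of spherical harmonic series\\
for multivariate stable densities}\\[1.5ex]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The density of a nondegenerate strictly $\alpha$-stable distribution on
$\Reals^d$, $d\ge2$, has a formal expansion in spherical harmonics and negative
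powers of $|x|$. For $0<\alpha\le1$ and an arbitrary spectral measure, we find
the exact radius $R\in[0,\infty]$ such that the series converges absolutely to
the density for $|x|>R$ and diverges, in the sense of distributions, on every
sphere $|x|=r<R$. For $\alpha<1$, $R$ is the Gevrey type of the characteristic
exponent $\Phi$ on the set $\{|\Phi|=1\}$. It is finite if and only if there is a
spectral density in the Gevrey class of order $1/\alpha$, and zero if and only
if there is one in the corresponding Beurling class. For $\alpha=1$, $R$ is
always positive, and it is finite if and only if there is a real analytic
spectral density.
\end{abstract}

\section{Introduction}\label{s:intro}
A strictly stable density on the line with index $\alpha<1$ is the sum of a
series in negative powers of $|x|$ that converges for all $x\ne0$. The same is
true of spherically symmetric stable densities on $\Reals^d$ \cite{UZ}. Without
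spherical symmetry, convergence is more delicate. Expansions for multivariate
stable laws go back to Kalinauskait\.e \cite{Kal} and, for the norm of a stable
vector, to Fristedt \cite{Fri}. Arkhipov gave asymptotic representations
\cite{Ark89} and series of generalized functions \cite{Ark21}. Asymptotics at
infinity under regularity conditions on the spectral measure can be found in
\cite{Dzi,Kol}. The closest work to ours is that of Chi \cite{Chi}, whose
Theorem 4 represents the density by a series of spherical harmonics, absolutely
convergent for all $x\ne0$, when $\alpha<1$ and the spectral density is a
polynomial. That paper asks whether a square-integrable spectral density would
suffice, and leaves the density for $\alpha=1$ untreated. Our aim is to
determine the radius of convergence of this series for every nondegenerate
strictly stable law with $\alpha\le1$.

Throughout, $d\ge2$, $0<\alpha\le1$, and $\mu$ is a nondegenerate strictly
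$\alpha$-stable distribution on $\Reals^d$. With $u_z=z/|z|$, its density is
\begin{equation}\label{e:g}
g(x)=(2\pi)^{-d}\int_{\Reals^d}e^{-\ii\ip xz-\Phi(z)}\,\dd z,
\qquad \Phi(z)=|z|^\alpha V(u_z).
\end{equation}
By \cite{Sato}, Theorem 14.10, there is a finite measure $\lambda$ on the unit
sphere $\sph$, the spectral measure, such that
\begin{equation}\label{e:V}
V(u)=\begin{cases}
\displaystyle\int|\ip uv|^\alpha
\Big[1-\ii\tan\frac{\pi\alpha}2\operatorname{sign}\ip uv\Big]\lambda(\dd v),
&\alpha<1,\\[2ex]
\displaystyle\int\Big[|\ip uv|+\frac{2\ii}\pi\ip uv\ln|\ip uv|\Big]
\lambda(\dd v)-\ii\ip{x_0}u,&\alpha=1.
\end{cases}
\end{equation}
In the second case $x_0\in\Reals^d$ and $\int v\,\lambda(\dd v)=0$. The function
$V$ is continuous, and $\Re V>0$ by nondegeneracy. Let $\pi_j$ be the projection
onto the spherical harmonics of degree $j$. The series in question is
\begin{equation}\label{e:series}
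\sum_{k=1}^\infty\frac{(-1)^k}{k!\,|x|^{k\alpha+d}}
\sum_{j=0}^\infty m_j(k\alpha)S_{j,k}(u_x),
\end{equation}
where
\[
S_{j,k}=(-\ii)^j\pi_j(V^k),\qquad
m_j(\beta)=\frac{2^\beta\,\Gamma((j+\beta+d)/2)}{\pi^{d/2}\,\Gamma((j-\beta)/2)}.
\]
Its radius of convergence is defined by
\begin{equation}\label{e:R}
R=\limsup_{k\to\infty}\,(A_k/k!)^{1/(k\alpha)},\qquad
A_k=\sum_{j=0}^\infty|m_j(k\alpha)|\sup_{\sph}|S_{j,k}|.
\end{equation}
In these terms, Chi's theorem says that if $\alpha<1$ and $\lambda$ has a
polynomial density, then $R=0$ and the sum is $g$.

Section \ref{s:prelim} collects estimates for spherical harmonics and
homogeneous functions. Section \ref{s:powers} shows that $R$ does not depend on
the Sobolev norm used to measure the terms, and that $R<\infty$ exactly when
$\lambda$ has a density in the Gevrey class of order $1/\alpha$. Necessity is
the harder direction, because a bound on the $k$th term controls only about
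$k\alpha$ derivatives, and they are derivatives of $\Phi^k$ rather than of
$\Phi$. We use the fact that $\Phi^{-k}\partial^n(\Phi^k)$ is a polynomial in
$k$, and extrapolate from large $k$ to $k=1$. Regularity is also deduced from
powers in Thilliez's ultradifferentiable version of Joris's theorem \cite{Thi},
but there all derivatives of two fixed powers are controlled.

Section \ref{s:lt1} contains the main result. For $\alpha<1$,
\begin{equation}\label{e:main}
R=\limsup_{n\to\infty}\left(\sup_{|\Phi(z)|=1,\ |v|=1}
\frac{|\partial_v^n\Phi(z)|}{\Gamma(1+n/\alpha)}\right)^{1/n},
\end{equation}
where $\partial_v$ is the derivative in direction $v$, and the right side is
read as $\infty$ unless $\Phi$ is $C^\infty$ off the origin. This formula
involves neither powers of $\Phi$ nor spherical harmonics. It yields a necessary
and sufficient condition for the conclusion of Chi's theorem, which every real
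analytic spectral density satisfies. Section \ref{s:eq1} finds the radius for
$\alpha=1$. Section \ref{s:ex} gives examples, among them positive $C^\infty$
spectral densities with $R=\infty$. Thus square integrability does not suffice
for the convergence of \eqref{e:series}. Laws that are not strictly stable, such
as those with $\alpha=1$ and a term $\ln|z|$ in $\Phi$, are not considered.

\section{Preliminaries}\label{s:prelim}
Put
\[
s=1/\alpha\ge1,\qquad G_n=\Gamma(1+sn),\qquad (a)_n=a(a+1)\cdots(a+n-1).
\]
The letter $C$ denotes positive constants. They may depend on $\mu$ and on
quantities fixed in an argument, but not on the indices $j,k,n$ or on the points
$z,v$. By Stirling's formula, $G_n^{1/n}\sim(sn/e)^s$. From
$\Gamma(1+a)\ge\int_{cy}^\infty t^ae^{-t}\,\dd t$,
\begin{equation}\label{e:elem}
y^a\le\Gamma(1+a)\,c^{-a}e^{cy},\qquad a,c,y>0.
\end{equation}
By log-convexity, $\Gamma'(y)/\Gamma(y)\le\ln y$ for $y>0$, and
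$\Gamma'(y)/\Gamma(y)\ge\ln(y-1)$ for $y>1$. Hence for $h\ge0$,
\begin{equation}\label{e:ratio}
\frac{\Gamma(y+h)}{\Gamma(y)}\le(y+h)^h\quad(y>0),\qquad
\frac{\Gamma(y+h)}{\Gamma(y)}\ge(y-1)^h\quad(y>1).
\end{equation}

\subsection{Spherical harmonics}
The facts in this subsection are standard; see \cite{AAR}, Chapter 9, and
\cite{SW}, Chapter IV. Let $\omega$ be the surface measure on $\sph$, let
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the norms of $L^2(\omega)$ and
$L^\infty(\omega)$, and let $\mathcal H_j$ be the space of spherical harmonics
of degree $j$. Then
\begin{equation}\label{e:sup}
\|Y\|_\infty\le C(1+j)^{d/2-1}\|Y\|_2,\qquad Y\in\mathcal H_j,
\end{equation}
and polynomials of degree less than $j$ are orthogonal to $\mathcal H_j$. For
$Y\in\mathcal H_j$ and $t>0$,
\begin{equation}\label{e:bessel}
\int e^{-\ii t\ip uv}Y(v)\,\omega(\dd v)
=(2\pi)^{d/2}(-\ii)^j\,t^{1-d/2}J_{j+d/2-1}(t)\,Y(u).
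\end{equation}
For $n\ge1$ and $x\in\Reals^d$,
\begin{equation}\label{e:moment}
\int\ip vx^{2n}\,\omega(\dd v)=c_n|x|^{2n},\qquad c_n\asymp n^{-(d-1)/2}.
\end{equation}

The projection $\pi_j$ has a polynomial kernel, so it applies to measures and
distributions. For $\ell\in\Reals$, the Sobolev space $H^\ell$ has the norm
\[
\|f\|_{(\ell)}=\Big(\sum_j(1+j)^{2\ell}\|\pi_jf\|_2^2\Big)^{1/2}.
\]
By \eqref{e:sup}, $\|f\|_\infty\le C\|f\|_{(d)}$. For a fixed integer $\ell$,
Leibniz's rule and duality give
\begin{equation}\label{e:mult}
\|\ip v\cdot^nf\|_{(\ell)}\le Cn^{|\ell|}\|f\|_{(\ell)},\qquad |v|=1,\ n\ge1.
\end{equation}

\subsection{The multipliers}
For $\beta>-d$, let $M_\beta f=\sum_j(-\ii)^jm_j(\beta)\pi_jf$. For
$f\in C^\infty(\sph)$, the inverse Fourier transform of $|z|^\beta f(u_z)$,
normalized as in \eqref{e:g}, coincides off the origin with
\begin{equation}\label{e:FT}
|x|^{-\beta-d}(M_\beta f)(u_x).
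\end{equation}
For $f\in\mathcal H_j$ and $-d<\beta<0$ this is \cite{SW}, Theorem IV.4.1. The
general case follows by analytic continuation in $\beta$ and summation over $j$,
since $m_j(\beta)$ grows at most polynomially in $j$.

\begin{lemma}\label{l:m}
Let $\beta>0$. Then $|m_j(\beta)|\le(j+\beta+d)^{\beta+d/2}$ for all $j$, and
$m_j(\beta)\ge(2\pi)^{-d/2}(j-\beta-2)^{\beta+d/2}$ for $j>\beta+2$.
\end{lemma}
\begin{proof}
With $y=(j-\beta)/2$ and $h=\beta+d/2$, we have
$m_j(\beta)=(2\pi)^{-d/2}2^h\,\Gamma(y+h)/\Gamma(y)$. The lower bound follows
from \eqref{e:ratio}. For the upper bound let $p=\lfloor\beta\rfloor+1$, so that
$p\le h$ and $y+p>0$. Write
$\Gamma(y+h)/\Gamma(y)=(y)_p\,\Gamma(y+h)/\Gamma(y+p)$. Each factor of $(y)_p$
has modulus at most $y+h$, and the last ratio is at most $(y+h)^{h-p}$.
\end{proof}

\subsection{Derivatives of homogeneous functions}
For a function $F$ on $\Reals^d\setminus\{0\}$, write
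\[
[F]_n=\sup_{|z|=|v|=1}|\partial_v^nF(z)|.
\]
In the next two lemmas, $C$ depends only on $d$.

\begin{lemma}\label{l:bern}
Let $f\in L^2(\omega)$, $\beta>0$, and $F(z)=|z|^\beta f(u_z)$. If the sum below
is finite, then $F$ is of class $C^n$ off the origin and
\[
[F]_n\le C\sum_j(1+j)^{d/2}(j+\beta+n)^n\|\pi_jf\|_2.
\]
\end{lemma}
\begin{proof}
First let $f\in\mathcal H_j$. Identify with $\mathbb C$ a plane through the
origin that contains the unit vectors $z$ and $v$. On its unit circle, $f$ is a
trigonometric polynomial of degree at most $j$. So on this plane, near $z$, $F$
is a linear combination of the $2j+1$ functions $\zeta^a\bar\zeta^{\,b}$, where
$a=(\beta+l)/2$, $b=(\beta-l)/2$, $|l|\le j$, with coefficients bounded by
$\|f\|_\infty$. Since $\partial_v=v\partial_\zeta+\bar v\partial_{\bar\zeta}$,
at $|\zeta|=1$ we have
\[
|\partial_v^n(\zeta^a\bar\zeta^{\,b})|\le\sum_{i=0}^n\binom ni(|a|)_i(|b|)_{n-i}
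=(|a|+|b|)_n\le(j+\beta+n)^n.
\]
Now use \eqref{e:sup} and sum over $j$. The operators $\partial_v^i$ span all
partial derivatives of order $i$, so the sum converges locally in $C^n$.
\end{proof}

\begin{lemma}\label{l:dual}
Let $f\in C^\infty(\sph)$, $\beta>0$, and $F(z)=|z|^\beta f(u_z)$. Let $n$ be the
integer in $(\beta+\frac12,\beta+\frac32]$. Then
\[
\|M_\beta f\|_{(-2d)}\le Cn^{2d}[F]_n,\qquad
[F]_n\le Cn^{2d}\|M_\beta f\|_{(2d)}.
\]
\end{lemma}
\begin{proof}
Let $\gamma=\beta-n\in[-\frac32,-\frac12)$ and write
$\partial_v^nF(z)=|z|^\gamma f_v(u_z)$. Since $\gamma>-d$, this function is also
the distributional derivative of $F$ on all of $\Reals^d$. By \eqref{e:FT},
\[
M_\gamma f_v=\ii^n\ip v\cdot^nM_\beta f.
\]
By Stirling's formula, $m_j(\gamma)\asymp(1+j)^{\gamma+d/2}$ uniformly in
$j\ge0$ and in $\gamma$. So $M_\gamma$ and its inverse are uniformly bounded
from $H^{\ell+d}$ to $H^\ell$. By \eqref{e:mult},
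\[
\|f_v\|_\infty\le C\|f_v\|_{(d)}\le C\|M_\gamma f_v\|_{(2d)}
\le Cn^{2d}\|M_\beta f\|_{(2d)},
\]
which is the second inequality. By \eqref{e:moment},
$\ii^nc_nM_\beta f=\int\ip v\cdot^nM_\gamma f_v\,\omega(\dd v)$. Then
\eqref{e:mult} gives $\|M_\beta f\|_{(-d)}\le Cn^{2d}\sup_v\|f_v\|_2$, which
implies the first inequality.
\end{proof}

\subsection{Gevrey classes}
For $f\in L^2(\omega)$ and $F(z)=|z|^\alpha f(u_z)$, define
\[
\sigma(f)=\limsup_{n\to\infty}\,([F]_n/G_n)^{1/n},\qquad
\tau(f)=\liminf_{j\to\infty}\,j^{-\alpha}\ln\frac1{\|\pi_jf\|_2},
\]
with $\sigma(f)=\infty$ if $f$ has no $C^\infty$ version. The definition of
$\tau$ also applies to finite measures. Both quantities lie in $[0,\infty]$, and
we use the conventions $1/0=\infty$ and $1/\infty=0$.

Since $G_n^{1/n}\asymp(n!)^{s/n}$, the condition $\sigma(f)<\infty$ defines the
usual Gevrey class $\mathcal G^s$. For $s=1$ this is the class of real analytic
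functions. For $s>1$, the condition $\sigma(f)=0$ defines the Gevrey class of
Beurling type, $\mathcal G^{(s)}$. The description of these classes by
eigenfunction expansions is known \cite{See,DR}. We include a proof because the
exact constant is needed.

\begin{lemma}\label{l:gev}
For $f\in L^2(\omega)$, $\sigma(f)<\infty$ if and only if $\tau(f)>0$. If
$\alpha<1$, then $\sigma(f)=\tau(f)^{-s}$.
\end{lemma}
\begin{proof}
Let $0<c<\tau(f)$. Apply Lemma \ref{l:bern}, and then \eqref{e:elem} with $a=sn$
and $y=(j+1+n)^\alpha\le j^\alpha+(1+n)^\alpha$. This gives
\[
[F]_n\le CG_nc^{-sn}e^{c(1+n)^\alpha}
\sum_j(1+j)^{d/2}e^{cj^\alpha}\|\pi_jf\|_2,
\]
and the sum is finite. So $\sigma(f)<\infty$, and $\sigma(f)\le c^{-s}$ if
$\alpha<1$.

Conversely, let $\sigma(f)<b<\infty$, with $b\ge4$ if $\alpha=1$. Let $n=2p$
with $2\le n<j$. The $j$th harmonic of the restriction of $\Delta^pF$ to $\sph$
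is
\[
\prod_{i=0}^{p-1}(\alpha-2i-j)(\alpha-2i+j+d-2)\cdot\pi_jf.
\]
Also $\Delta^p=c_p^{-1}\int\partial_v^n\,\omega(\dd v)$ by \eqref{e:moment}.
Therefore
\[
(j-n)^n\|\pi_jf\|_2\le Cn^d[F]_n\le Cb^n(sn/e)^{sn}.
\]
For large $j$, let $n$ be the largest even integer not exceeding
$\alpha(j/b)^\alpha$. Then $b(sn)^s\le j$ and $n\le j/4$, so
\[
\|\pi_jf\|_2\le C(1-n/j)^{-n}e^{-sn}\le Ce^{-sn+2n^2/j}.
\]
If $\alpha=1$, this gives $\tau(f)\ge1/(2b)$. If $\alpha<1$, then $n/j\to0$, and
it gives $\tau(f)\ge b^{-\alpha}$.
\end{proof}

\section{Powers of the characteristic exponent}\label{s:powers}
In this section, $0<\alpha\le1$. The inner sum in \eqref{e:series},
\[
T_k=\sum_jm_j(k\alpha)S_{j,k}=M_{k\alpha}(V^k),
\]
is always defined as a distribution on $\sph$. For $\ell\in\Reals$, let
\[
R_\ell=\limsup_{k\to\infty}\,(\|T_k\|_{(\ell)}/k!)^{1/(k\alpha)}.
\]
We say that \eqref{e:series} \emph{diverges on the sphere of radius $r$} if, for
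some $\psi\in C^\infty(\sph)$, the sequence $T_k(\psi)/(k!\,r^{k\alpha})$ is
unbounded. This excludes convergence on that sphere in the sense of
distributions, and hence in any $L^p$, even when the sum over $j$ is carried out
first.

\begin{prop}\label{p:finite}\leavevmode
\begin{enumerate}
\item $R_\ell=R$ for every $\ell\in\Reals$.
\item $R<\infty$ if and only if $\tau(\lambda)>0$, and this holds if and only if
$\lambda=P\omega$ with $P\in\mathcal G^s$. In that case $V\in\mathcal G^s$ and
every $A_k$ is finite.
\item The series \eqref{e:series} diverges on every sphere of radius $r\in(0,R)$.
\end{enumerate}
\end{prop}

\begin{prop}\label{p:sum}
Let $r>R$. If $\alpha=1$, assume also that $r>\|V\|_\infty$. Then the double
series \eqref{e:series} converges to $g(x)$, absolutely and uniformly in
$\{|x|\ge r\}$.
\end{prop}

The extra assumption for $\alpha=1$ will be shown to be redundant in Section
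\ref{s:eq1}.

\subsection{Extrapolation in the exponent}\label{ss:extra}
Let $K=\{z:|\Phi(z)|=1\}=\{|V(u)|^{-s}u:u\in\sph\}$. This is a compact set that
does not contain $0$. When $\Phi$ is $C^\infty$ off the origin, define for
$z\in K$, $v\in\sph$ and $\kappa\in\mathbb C$,
\[
\phi_n(\kappa)=\phi_n(\kappa;z,v)
=\frac{\dd^n}{\dd y^n}\left(\frac{\Phi(z+yv)}{\Phi(z)}\right)^{\kappa}\bigg|_{y=0},
\qquad
\phi_n^*(\kappa)=\sup_{z\in K,\ |v|=1}|\phi_n(\kappa)|,
\]
using the principal branch. By the binomial series, $\phi_n$ is a polynomial in
$\kappa$ of degree at most $n$. For positive integers $k$,
$|\phi_n(k)|=|\partial_v^n(\Phi^k)(z)|$. The right side of \eqref{e:main} is
therefore
\[
\Lambda=\limsup_{n\to\infty}\,(\phi_n^*(1)/G_n)^{1/n},
\]
with $\Lambda=\infty$ if $\Phi$ is not $C^\infty$ off the origin. At
$z=|V(u)|^{-s}u$, homogeneity gives
$\partial_v^n\Phi(z)=|V(u)|^{sn-1}\partial_v^n\Phi(u)$. Hence
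\begin{equation}\label{e:Lsig}
(\min|V|)^s\,\sigma(V)\le\Lambda\le(\max|V|)^s\,\sigma(V).
\end{equation}

The next lemma turns a bound on the terms of the series into a bound on
$\phi_n(k)$ for $k$ comparable to $n$. The one after it transfers such a bound
to $k=1$.

\begin{lemma}\label{l:large}
Suppose $R_\ell<r<\infty$. Then $\Phi$ is $C^\infty$ off the origin. Moreover,
there is $D\ge1$, depending only on $\alpha$ and $V$, with the following
property. Fix $\eta>0$, with $\eta\ge10$ if $\alpha=1$. Then for all large $n$
and all integers $k$ with $n+|\ell|+2\le k\alpha\le4n$,
\[
\phi_n^*(k)\le Cn^CG_n
\Big\{(D\eta)^n+e^{45n^{2-s}/\eta}\,r^n(Dr/\eta)^{k\alpha-n}\Big\}.
\]
\end{lemma}
\begin{proof}
For large $k$, $\|T_k\|_{(\ell)}\le k!\,r^{k\alpha}$. So by Lemma \ref{l:m},
\begin{equation}\label{e:high}
\|S_{j,k}\|_2\le Ck!\,r^{k\alpha}j^{|\ell|}(j-k\alpha-2)^{-k\alpha-d/2},
\qquad j>k\alpha+2.
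\end{equation}
Given $n$, Lemma \ref{l:bern} now shows that $\Phi^k$ is of class $C^n$ off the
origin for all large $k$. Hence so is $\Phi=\Phi^{k+1}/\Phi^k$.

Let $n$ and $k$ be as in the statement and put $J=\eta n^s$. For large $n$,
$J\ge10n$. Split the sum in
\[
[\Phi^k]_n\le C\sum_j(1+j)^{d/2}(j+k\alpha+n)^n\|S_{j,k}\|_2
\]
at $J$. For $j\le J$, use $j+k\alpha+n\le2J$ and
$\|S_{j,k}\|_2\le C\|V\|_\infty^k$. For $j>J$, use \eqref{e:high}, the bound
$j-k\alpha-2\ge j/2$, and
\[
\frac{(j+k\alpha+n)^n}{(j-k\alpha-2)^{k\alpha}}
\le\frac{(1+5n/J)^n}{(1-5n/J)^{4n}}\,j^{n-k\alpha}
\le e^{45n^2/J}j^{n-k\alpha}.
\]
Since $n-k\alpha+|\ell|\le-2$, we get
\[
[\Phi^k]_n\le CJ^d(2J)^n\|V\|_\infty^k
+Ce^{45n^2/J}k!\,r^{k\alpha}J^{n-k\alpha+|\ell|+1}.
\]
By \eqref{e:elem}, $J^n\le(e^s\eta)^nG_n$. By \eqref{e:ratio} and $k\le4sn$,
$k!\le G_n(5sn)^{k-sn}$, so
\[
k!\,J^{n-k\alpha}\le G_n\big((5s)^s/\eta\big)^{k\alpha-n}.
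\]
Finally, $\partial_v^n(\Phi^k)$ is homogeneous of degree $k\alpha-n\in[0,3n]$.
Thus $\phi_n^*(k)\le D_0^{k\alpha-n}[\Phi^k]_n$, where $D_0=\max(1,\sup_K|z|)$.
The lemma follows with
$D=2(5s)^sD_0^3\max(1,\|V\|_\infty)^{4s}$.
\end{proof}

\begin{lemma}\label{l:extra}
Let $\phi$ be a polynomial, $N\ge1$, and $E$ a set of $N+1$ consecutive integers
in $[1,b]$. Then
\[
|\phi(1)|\le(2eb/N)^N\max_{k\in E}|\phi(k)|+3^{-N}\max_{|\kappa|=4b}|\phi(\kappa)|.
\]
The second term can be omitted if $\deg\phi\le N$.
\end{lemma}
\begin{proof}
Let $q$ be the polynomial of degree at most $N$ that agrees with $\phi$ on $E$.
By Lagrange's formula,
\[
|q(1)|\le\max_E|\phi|\sum_{i=0}^N\frac{b^N}{i!\,(N-i)!}
=\frac{(2b)^N}{N!}\max_E|\phi|\le(2eb/N)^N\max_E|\phi|.
\]
If $\deg\phi\le N$, then $\phi=q$. In general, with
$w(\kappa)=\prod_{k\in E}(\kappa-k)$, Hermite's remainder formula gives
\[
\phi(1)-q(1)=\frac1{2\pi\ii}\oint_{|\kappa|=4b}
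\frac{w(1)}{w(\kappa)}\,\frac{\phi(\kappa)}{\kappa-1}\,\dd\kappa.
\]
On the circle, $|w(1)/w(\kappa)|\le3^{-N-1}$ and $|\kappa-1|\ge3b$. The bound
follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:finite}}
We first relate $V$ to $\lambda$. By \cite{Chi}, Theorem 1,
$\pi_jV=a_j\pi_j\lambda$ for $j\ge2$, where $|a_j|$ is
$\Gamma((j-\alpha)/2)/\Gamma((j+\alpha+d)/2)$ times a positive factor that
depends only on $\alpha$, $d$ and the parity of $j$. The theorem is stated for
measures with a square-integrable density. However, the $a_j$ are the
Funk--Hecke eigenvalues of the continuous kernel in \eqref{e:V}, so by Fubini's
theorem the identity holds for all finite measures. As
$|a_j|\asymp j^{-\alpha-d/2}$,
\begin{equation}\label{e:tau}
\tau(V)=\tau(\lambda).
\end{equation}
If $\tau(\lambda)>0$, then $\sum_j\pi_j\lambda$ converges uniformly to a function
$P$, and $\lambda=P\omega$ because polynomials are dense in $C(\sph)$. By Lemma
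\ref{l:gev}, the conditions $\tau(\lambda)>0$, $V\in\mathcal G^s$, and
$\lambda=P\omega$ with $P\in\mathcal G^s$ are therefore equivalent.

Suppose they hold. Fix $0<c<\tau(V)$ and let
$B=\sum_je^{cj^\alpha}\|\pi_jV\|_\infty<\infty$. Expand $V^k$ into the products
$(\pi_{j_1}V)\cdots(\pi_{j_k}V)$. Only those with $\sum j_i\ge j$ contribute to
$S_{j,k}$, and for them $\sum j_i^\alpha\ge j^\alpha$. Hence
\[
\|S_{j,k}\|_2\le CB^ke^{-cj^\alpha}.
\]
Apply \eqref{e:elem} with $a=k$, $y=(j+k\alpha+d)^\alpha\le j^\alpha+k+d$, and
$c/2$ in place of $c$. By Lemma \ref{l:m}, this gives
$|m_j(k\alpha)|\le C^kk!\,(1+j)^{d/2}e^{cj^\alpha/2}$. So for each fixed
$N\ge0$, uniformly in $k\ge1$ and $J\ge0$,
\[
\sum_{j\ge J}(1+j)^N|m_j(k\alpha)|\,\|S_{j,k}\|_2\le C^kk!\,e^{-cJ^\alpha/4}.
\]
Taking $J=0$ shows that $A_k\le C^kk!$, so $R<\infty$. Now take $J=k^{2s}$. The
terms with $j\ge J$ contribute at most $C^kk!\,e^{-ck^2/4}$ to $A_k$ and to
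$\|T_k\|_{(\ell)}$, and so affect neither $R$ nor $R_\ell$. By \eqref{e:sup},
the contributions of the terms with $j<J$ to these two quantities agree up to
factors polynomial in $k$. Thus $R_\ell=R$.

Conversely, suppose $R_\ell<\infty$ for some $\ell$. Lemma \ref{l:large} with
$\eta=10$ gives $\phi_n^*(k)\le C^nG_n$ for large $n$ and all integers
$k\in[2sn,4sn]$. This interval contains $n+1$ consecutive integers, and
$\deg\phi_n\le n$. Lemma \ref{l:extra} with $N=n$ and $b=4sn$ yields
\[
\phi_n^*(1)\le(8es)^nC^nG_n.
\]
So $\Lambda<\infty$, and $V\in\mathcal G^s$ by \eqref{e:Lsig}. Consequently, if
$V\notin\mathcal G^s$, then every $R_\ell$ is infinite, and so is $R\ge R_0$.
This proves 1) and 2).

For 3), suppose that $T_k(\psi)/(k!\,r^{k\alpha})$ is bounded for each
$\psi\in C^\infty(\sph)$. By the Banach--Steinhaus theorem,
$T_k/(k!\,r^{k\alpha})$ is bounded in some $H^\ell$. Then $R=R_\ell\le r$.

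\subsection{Proof of Proposition \ref{p:sum}}
Absolute and uniform convergence follows from \eqref{e:R} and the finiteness of
the $A_k$. Both $g$ and the sum are continuous. So it suffices to show, for
every $r$ as in the statement and every $j$, that
\begin{equation}\label{e:proj}
\pi_jg(r\,\cdot)=\sum_{k=0}^\infty\frac{(-1)^km_j(k\alpha)}{k!\,r^{k\alpha+d}}S_{j,k}.
\end{equation}
The term $k=0$ vanishes, as $m_0(0)=0$ and $S_{j,0}=0$ for $j\ge1$. For
$\alpha<1$, \eqref{e:proj} is contained in \cite{Chi}, Proposition 5. The
following argument covers $\alpha=1$ as well.

Let $\nu=j+d/2-1$ and, for $\Re\xi>0$,
\[
I(\xi)=(2\pi)^{-d/2}r^{1-d/2}\int_0^\infty t^{d/2}J_\nu(rt)e^{-\xi t^\alpha}\,\dd t.
\]
By \eqref{e:g} in polar coordinates and \eqref{e:bessel},
$\pi_jg(r\,\cdot)=(-\ii)^j\pi_j(I\circ V)$. So \eqref{e:proj} will follow from
\begin{equation}\label{e:I}
I(\xi)=\sum_{k=0}^\infty\frac{(-\xi)^km_j(k\alpha)}{k!\,r^{k\alpha+d}},
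\end{equation}
where $|\xi|<r$ is required if $\alpha=1$. By analyticity, it is enough to prove
\eqref{e:I}, including the convergence of the series, for real $\xi>0$.

In Poisson's integral (\cite{NIST}, 10.9.4)
\[
J_\nu(x)=\frac{(x/2)^\nu}{\sqrt\pi\,\Gamma(\nu+\frac12)}
\int_{-1}^1e^{\ii xw}(1-w^2)^{\nu-1/2}\,\dd w,
\]
move the path to the semicircle $w=\ii e^{-\ii\theta}$, $|\theta|<\pi/2$. The
integral becomes
\[
\int_{-\pi/2}^{\pi/2}\exp(-xe^{-\ii\theta})(2\cos\theta)^{\nu-1/2}
e^{-\ii(\nu+1/2)\theta}\,\dd\theta.
\]
Insert this into $I(\xi)$ and, by Fubini's theorem, integrate first in $t$. Put
$p_k=j+d+k\alpha$. Rotating the ray of integration to $\arg t=\theta$ and
expanding $e^{-\xi t^\alpha}$ gives
\[
\int_0^\infty t^{j+d-1}\exp(-rte^{-\ii\theta}-\xi t^\alpha)\,\dd t
=\sum_{k=0}^\infty\frac{(-\xi)^k}{k!}\,\Gamma(p_k)\,r^{-p_k}e^{\ii p_k\theta}.
\]
The expansion is legitimate and converges uniformly in $\theta$, because
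$\int_0^\infty y^{j+d-1}e^{-ry+\xi y^\alpha}\,\dd y<\infty$. Now integrate in
$\theta$ by Cauchy's formula (\cite{NIST}, 5.12.5),
\[
\int_{-\pi/2}^{\pi/2}(2\cos\theta)^ae^{\ii b\theta}\,\dd\theta
=\frac{\pi\,\Gamma(a+1)}{\Gamma(1+\frac{a+b}2)\Gamma(1+\frac{a-b}2)},\qquad a>-1,
\]
with $a=\nu-\frac12$ and $b=p_k-\nu-\frac12$. The coefficient of $(-\xi)^k/k!$
in $I(\xi)$ is then
\[
\frac{(2\pi)^{-d/2}\sqrt\pi\,\Gamma(p_k)}
{2^\nu\,r^{k\alpha+d}\,\Gamma((p_k+1)/2)\,\Gamma((j-k\alpha)/2)}.
\]
By the duplication formula, this equals $m_j(k\alpha)r^{-k\alpha-d}$, which
proves \eqref{e:I}.

\section{Radius when $\alpha\in(0,1)$}\label{s:lt1}
The main result of the paper is the following.

\begin{theorem}\label{t:main}
Let $\mu$ be a nondegenerate strictly $\alpha$-stable distribution on
$\Reals^d$, $d\ge2$, with $\alpha\in(0,1)$. Then
\[
R=\limsup_{n\to\infty}\left(\sup_{|\Phi(z)|=1,\ |v|=1}
\frac{|\partial_v^n\Phi(z)|}{\Gamma(1+n/\alpha)}\right)^{1/n}
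\]
if $\Phi$ is $C^\infty$ off the origin, and $R=\infty$ otherwise. For $r>R$, the
double series \eqref{e:series} converges to $g(x)$, absolutely and uniformly in
$\{|x|\ge r\}$. For $0<r<R$, it diverges on the sphere of radius $r$, in the
sense defined in Section \ref{s:powers}.
\end{theorem}

In terms of the spectral measure, the theorem has the following consequence.

\begin{cor}\label{c:main}
Under the assumptions of Theorem \ref{t:main},
\begin{equation}\label{e:two}
\frac{\min|V|}{\tau(\lambda)}\le R^\alpha\le\frac{\max|V|}{\tau(\lambda)}.
\end{equation}
In particular, the following are equivalent.
\begin{enumerate}
\item The series \eqref{e:series} converges to $g(x)$, absolutely and uniformly
in $\{|x|\ge r\}$, for every $r>0$.
\item $\|\pi_j\lambda\|_2=O(e^{-cj^\alpha})$ for every $c>0$.
\item $\lambda=P\omega$ with $P\in\mathcal G^{(1/\alpha)}$.
\end{enumerate}
\end{cor}

\begin{remark}\leavevmode
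\begin{enumerate}
\item Theorem 4 of \cite{Chi} is the case where $\pi_j\lambda=0$ for large $j$.
The class $\mathcal G^{(1/\alpha)}$ contains all Gevrey classes of order less
than $1/\alpha$. So it contains every real analytic density, such as the von
Mises--Fisher densities, as well as densities supported in arbitrarily small
caps.
\item For $r<R$, the theorem concerns the sphere as a whole. When $d=2$, the
double series also fails to converge absolutely at almost every point of the
circle $|x|=r$. Indeed, $S_{j,k}$ is real because $V(-u)=\overline{V(u)}$, so it
is a multiple of $\cos(j\theta+\theta_{j,k})$. Hence
$\int_E|S_{j,k}|\,\dd\omega\ge c_E\|S_{j,k}\|_\infty$, with $c_E>0$, whenever
$\omega(E)>0$. If the sum of the absolute values were bounded on such a set $E$,
integration over $E$ would give $R\le r$.
\item No assertion is made about the sphere $|x|=R$.
\end{enumerate}
\end{remark}

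\subsection{Proof of Theorem \ref{t:main}}
By Propositions \ref{p:finite} and \ref{p:sum}, it remains to prove that
$R=\Lambda$, in the notation of Section \ref{ss:extra}. By Proposition
\ref{p:finite}, Lemma \ref{l:gev}, \eqref{e:Lsig} and \eqref{e:tau}, each of $R$
and $\Lambda$ is finite exactly when $V\in\mathcal G^s$. So assume that both are
finite.

The proof of Proposition \ref{p:finite} interpolated at $n+1$ points and lost a
factor $C^n$. To remove this loss, we interpolate at only about $\delta n$
points, with $\delta$ small, and control the remainder by the next lemma. The
lemma depends on $s>1$.

\begin{lemma}\label{l:complex}
For every $B>0$,
\[
\limsup_{n\to\infty}\Big(\sup_{|\kappa|\le Bn}\phi_n^*(\kappa)/G_n\Big)^{1/n}\le\Lambda.
\]
\end{lemma}
\begin{proof}
Let $\Lambda<L<L'$ and $b_m=s^s(m/e)^{s-1}$, so that $(G_m/m!)^{1/m}\sim b_m$.
Then $\phi_m^*(1)/m!\le C(Lb_m)^m$ for all $m\ge1$. Let
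\[
1+Q_n(y)=1+\sum_{m=1}^n\frac{\phi_m(1)}{m!}\,y^m
\]
be the Taylor polynomial of $\Phi(z+yv)/\Phi(z)$. For complex $y$ with
$|y|\le1/(L'b_n)$,
\[
|Q_n(y)|\le\epsilon_n:=C\sum_{m=1}^n(L/L')^m(m/n)^{(s-1)m}.
\]
Since $s>1$, $\epsilon_n\to0$ by dominated convergence. So for large $n$,
$(1+Q_n)^\kappa$ is holomorphic on this disc and bounded there by
$e^{2\epsilon_n|\kappa|}$. Its $n$th derivative at $0$ is $\phi_n(\kappa)$. By
Cauchy's inequality,
\[
\phi_n^*(\kappa)\le n!\,(L'b_n)^ne^{2\epsilon_n|\kappa|}.
\]
Divide by $G_n$, take $n$th roots, let $n\to\infty$, and then let
$L'\downarrow\Lambda$.
\end{proof}

We first show $R\le\Lambda$. Given $k$, let $n$ be the integer in
$(k\alpha+\frac12,k\alpha+\frac32]$. The degree of homogeneity of
$\partial_v^n(\Phi^k)$ is bounded, so $[\Phi^k]_n\le C\phi_n^*(k)$. Let
$L>\Lambda$. Since $k\le sn$, Lemmas \ref{l:dual} and \ref{l:complex} give
\[
\|T_k\|_{(-2d)}\le Cn^{2d}\phi_n^*(k)\le Cn^{2d}L^nG_n
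\]
for large $k$. Since $sn=k+O(1)$, we have $G_n\le k^Ck!$ for large $k$. Thus
$R=R_{-2d}\le L$, and so $R\le\Lambda$.

We now show $\Lambda\le R$, and may assume $\Lambda>0$. Fix $r>R$ and
$\delta\in(0,1)$. Let $N=\lfloor\delta n\rfloor$, and let $E_n$ consist of the
$N+1$ consecutive integers starting at $\lceil(1+\delta)sn\rceil$. For large $n$
and $k\in E_n$,
\[
\delta n\le k\alpha-n\le3\delta n.
\]
Apply Lemma \ref{l:large} with $\ell=0$ and $\eta=r/D$. Since $n^{2-s}=o(n)$,
\[
\limsup_{n\to\infty}\Big(\max_{k\in E_n}\phi_n^*(k)/G_n\Big)^{1/n}\le rD^{6\delta}.
\]
Next apply Lemma \ref{l:extra} to $\phi_n$, with $E=E_n$ and $b=4sn$, and take
the supremum over $z$ and $v$. This gives
\[
\phi_n^*(1)\le(8esn/N)^N\max_{k\in E_n}\phi_n^*(k)
+3^{-N}\sup_{|\kappa|=16sn}\phi_n^*(\kappa).
\]
By the last two displays and Lemma \ref{l:complex},
\[
\Lambda\le\max\big\{(8es/\delta)^\delta D^{6\delta}r,\ 3^{-\delta}\Lambda\big\}.
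\]
Since $0<\Lambda<\infty$, the second entry is less than $\Lambda$. Hence
$\Lambda\le(8es/\delta)^\delta D^{6\delta}r$. The constant $D$ does not depend
on $\delta$. Letting $\delta\downarrow0$ and then $r\downarrow R$ completes the
proof.

\subsection{Proof of Corollary \ref{c:main}}
By Lemma \ref{l:gev} and \eqref{e:tau}, $\sigma(V)^\alpha=1/\tau(\lambda)$. So
\eqref{e:two} follows from $R=\Lambda$ and \eqref{e:Lsig}. By Theorem
\ref{t:main}, 1) holds if and only if $R=0$. By \eqref{e:two}, this is
equivalent to $\tau(\lambda)=\infty$, which is 2). The equivalence of 2) and 3)
follows from Proposition \ref{p:finite} and Lemma \ref{l:gev}.

\section{Radius when $\alpha=1$}\label{s:eq1}
Lemma \ref{l:complex} is not available for $\alpha=1$, and the formula for the
radius retains the powers of $\Phi$.

\begin{theorem}\label{t:one}
Let $\mu$ be a nondegenerate strictly $1$-stable distribution on $\Reals^d$,
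$d\ge2$. Then $R<\infty$ if and only if $\lambda$ has a real analytic density.
In that case,
\[
R=\limsup_{k\to\infty}\left(\sup_{|z|=|v|=1}
\frac{|\partial_v^{k+1}(\Phi^k)(z)|}{k!}\right)^{1/k}\ \ge\ \max|V|>0.
\]
For $r>R$, the double series \eqref{e:series} converges to $g(x)$, absolutely
and uniformly in $\{|x|\ge r\}$. For $0<r<R$, whether or not $R$ is finite, it
diverges on the sphere of radius $r$, in the sense defined in Section
\ref{s:powers}.
\end{theorem}

\begin{remark}
If $\lambda$ has a polynomial density, then $V$ is a polynomial. Each inner sum
in \eqref{e:series} is then finite, and its terms can be computed in closed form
as in \cite{Chi}, Section 2.2. So the closed form representation of \cite{Chi}
extends to strictly $1$-stable laws, but only outside a ball.
\end{remark}

\subsection{Proof of Theorem \ref{t:one}}
The criterion for $R<\infty$ and the divergence for $r<R$ are in Proposition
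\ref{p:finite}. Assume $R<\infty$. Apply Lemma \ref{l:dual} with $f=V^k$,
$\beta=k$ and $n=k+1$. It shows that the upper limit in the theorem lies between
$R_{-2d}$ and $R_{2d}$, both of which equal $R$.

By Proposition \ref{p:sum}, it only remains to show that $R\ge|V(u)|$ for each
$u\in\sph$. If $X\sim\mu$, then by Fourier inversion $\ip uX$ has the Cauchy
density
\[
h(y)=\frac1{2\pi}\left[\frac1{V(u)+\ii y}+\frac1{\overline{V(u)}-\ii y}\right].
\]
Since $\Re V(u)>0$, this rational function has two distinct poles, both of
modulus $|V(u)|$. On the other hand, let $y>\max(R,\|V\|_\infty)$ and integrate
the series for $g$ over the hyperplane $\{x:\ip ux=y\}$. The integral of
$|x|^{-k-d}$ over this hyperplane is at most $Cy^{-k-1}$. By homogeneity,
\[
h(y)=\sum_{k=1}^\infty h_ky^{-k-1},\qquad |h_k|\le CA_k/k!,
\]
for almost all such $y$, and then for all of them by continuity. The right side
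is holomorphic in $\{y\in\mathbb C:|y|>R\}$. So $h$ has no pole in that region,
and $|V(u)|\le R$.

\section{Examples}\label{s:ex}
Fix $u_0\in\sph$, and let $Z_j\in\mathcal H_j$ be the zonal harmonic with pole
$u_0$, normalized by $Z_j(u_0)=\|Z_j\|_\infty=1$. Given $a>0$ and
$\gamma\in(0,1)$, let
\[
P=1+\epsilon\sum_{j=2}^\infty e^{-aj^\gamma}Z_j.
\]
For small $\epsilon>0$, $P$ is positive and $C^\infty$, and
$\int vP(v)\,\omega(\dd v)=0$. So for each $\alpha\le1$, $P$ is the spectral
density of a nondegenerate strictly $\alpha$-stable law. By \eqref{e:sup},
$\ln\|\pi_jP\|_2=-aj^\gamma+O(\ln j)$. Proposition \ref{p:finite} and Corollary
\ref{c:main} then give three cases.
\begin{enumerate}
\item If $\alpha<\gamma$, then $R=0$, and the series represents $g(x)$ for all
$x\ne0$.
\item If $\alpha=\gamma$, then $0<R<\infty$. As $\epsilon\downarrow0$,
$V=V_0+O(\epsilon)$ uniformly, where $V_0=\int|\ip{u_0}v|^\alpha\,\omega(\dd v)$.
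Hence $R^\alpha=V_0/a+O(\epsilon)$, although $R=0$ at $\epsilon=0$.
\item If $\gamma<\alpha\le1$, then $R=\infty$, and the series diverges on every
sphere centered at the origin.
\end{enumerate}
The last case answers in the negative, for the series \eqref{e:series}, the
question raised in the third remark after Theorem 4 of \cite{Chi}.

Finally, the bound $R\ge\max|V|$ in Theorem \ref{t:one} is attained. If
$\Phi(z)=|z|-\ii\ip{x_0}z$, then $g(x)$ is a constant multiple of
\[
|x|^{-d-1}\big[1-2\ip{x_0}{u_x}t+(1+|x_0|^2)t^2\big]^{-(d+1)/2},\qquad t=1/|x|.
\]
For every direction $u_x$, both roots of the quadratic in $t$ have modulus
$(1+|x_0|^2)^{-1/2}$. By Theorem \ref{t:one}, the functions $(-1)^kT_k/k!$ are
the Taylor coefficients in $t$ of $|x|^dg(x)$. Therefore
$R=R_0=(1+|x_0|^2)^{1/2}=\max|V|$.

\begin{thebibliography}{99}\small
\bibitem{AAR} Andrews, G.~E., Askey, R., and Roy, R. (1999). \emph{Special
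Functions}. Cambridge University Press.
\bibitem{Ark89} Arkhipov, S.~V. (1989). The density function's asymptotic
representation in the case of multidimensional strictly stable distributions.
\emph{Lecture Notes in Math.} \textbf{1412}, 1--21.
\bibitem{Ark21} Arkhipov, S.~V. (2021). Representation of the density functions
of a multidimensional strictly stable distributions by series of generalized
functions. \emph{Vestnik TVGU. Ser. Prikl. Matem.}, no.~1, 33--47.
\bibitem{Chi} Chi, Z. (2020). Spherical harmonic analysis for multivariate
stable distributions. arXiv:2010.04793.
\bibitem{DR} Dasgupta, A. and Ruzhansky, M. (2016). Eigenfunction expansions of
ultradifferentiable functions and ultradistributions. \emph{Trans. Amer. Math.
Soc.} \textbf{368}, 8481--8498.
\bibitem{Dzi} Dziuba\'nski, J. (1991). Asymptotic behaviour of densities of
stable semigroups of measures. \emph{Probab. Theory Related Fields} \textbf{87},
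459--467.
\bibitem{Fri} Fristedt, B. (1972). Expansions for the density of the absolute
value of a strictly stable vector. \emph{Ann. Math. Statist.} \textbf{43},
669--672.
\bibitem{Kal} Kalinauskait\.e, N. (1970). On some expansions for the
multidimensional stable densities with parameter $\alpha>1$. \emph{Litovsk. Mat.
Sb.} \textbf{10}, 491--495.
\bibitem{Kol} Kolokoltsov, V. (2000). Symmetric stable laws and stable-like
jump-diffusions. \emph{Proc. London Math. Soc.} \textbf{80}, 725--768.
\bibitem{NIST} Olver, F.~W.~J., Lozier, D.~W., Boisvert, R.~F., and Clark,
C.~W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge
University Press.
\bibitem{Sato} Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible
Distributions}. Cambridge University Press.
\bibitem{See} Seeley, R.~T. (1969). Eigenfunction expansions of analytic
functions. \emph{Proc. Amer. Math. Soc.} \textbf{21}, 734--738.
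\bibitem{SW} Stein, E.~M. and Weiss, G. (1971). \emph{Introduction to Fourier
Analysis on Euclidean Spaces}. Princeton University Press.
\bibitem{Thi} Thilliez, V. (2019). Functions with ultradifferentiable powers.
arXiv:1909.00177.
\bibitem{UZ} Uchaikin, V.~V. and Zolotarev, V.~M. (1999). \emph{Chance and
Stability}. VSP, Utrecht.
\end{thebibliography}
\end{document}
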